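\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{standassumption}{Standing Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NS}[1]{\mathcal{N}_{#1}^{\mathrm{S}}}
\newcommand{\NA}[1]{\mathcal{N}_{#1}^{\mathrm{A}}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}

\title{A Short Proof of Exact Decoupling for a Quadratic Public-Broadcast Game on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Munif, Couthures, Varma, Lasaulce, and Ba\c{s}ar showed that a quadratic public-broadcast game on an influence network, with independent opinions distributed symmetrically about zero, splits into one scalar cheap talk game per persuasive sender. In this paper, we give a shorter, self-contained proof of their characterization of the pure-strategy perfect Bayesian equilibria. We compute only the change in a sender's cost under a deviation. This change is a difference of squares, and the other agents average out of it, so the network bias of the original proof never appears. Of the prior, the argument needs only independence and zero means. Averaging the same expression a second time gives their quantization theorem: for an exaggeration factor $\xi>1$ and any prior density on $[-1,1]$, every pure equilibrium of the scalar game is almost surely an interval quantizer. It also shows that distinct levels of the same sign differ by a factor of at least $2\xi-1$.
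\end{abstract}

\begin{IEEEkeywords}
Cheap talk, network games, opinion dynamics, quantization.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{model} of opinion dynamics must specify what agents reveal to their neighbors. They may reveal the opinion itself \cite{degroot}, a saturated version of it \cite{bizyaeva}, or a discrete action \cite{martins}. Munif \emph{et al.}~\cite{munif} obtain all three rules from a game in which each agent broadcasts one message in order to pull its listeners toward its own opinion. Their main result \cite[Thm.~2]{munif} states that, for independent opinions with a symmetric prior, the pure equilibria of this game are exactly the products of equilibria of scalar games. In the scalar game, a persuasive sender $i$ with opinion $x_i$ would like to be believed to hold the opinion $\xi_i x_i$, where $\xi_i\ge1$ is determined by its audience. When $\xi_i>1$ and the prior density is positive, they deduce that communication is quantized \cite[Thm.~3]{munif}.

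Reductions of this kind have a history in the theory of cheap talk begun by Crawford and Sobel \cite{cs}. Public messages to several audiences are studied in \cite{fg,gp}, and with quadratic losses the audiences act as one receiver with an average bias \cite{gp}. In a model with two senders, Alonso, Dessein, and Matouschek \cite{adm} obtain linear exaggeration from the fact that the estimate of the other sender's state has mean zero. Communication on networks is treated in \cite{hk,ggs}, and recently by Bhowmik \emph{et al.}~\cite[Thm.~5.1]{bhowmik}, who compare adjacent reports by a difference of squares in a coordination game on a complete graph. For scalar games, the idea of proving quantization by separating the induced actions is due to \cite[Lemma~1]{cs}. Its quadratic form with a constant bias appears in \cite[Thm.~3.2]{saritas} and \cite[Lemma~7]{kazikli}, and the latter writes the sender's incentive constraint as an affine inequality. State-dependent biases are studied in \cite{ms,gordon}. We borrow the mean-zero observation, the comparison of two reports, and the separation idea, but we invoke no result of these works.

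The only proof of the decoupling theorem known to us is that of \cite{munif}. It expands the sender's expected cost and completes a square, which produces a target shifted by a network bias involving agents at distance two. A separate proposition shows that this bias vanishes, and the two implications are then verified in turn. Quantization requires a further argument, based on monotonicity and the exclusion of singleton bins. This suggests a question: \emph{Can both theorems be read off from one formula in which the bias never appears?}

We show that the cost of a deviation is such a formula. The contributions of this paper are:

1) We prove the decoupling theorem in full, under the assumptions of \cite{munif}, from the single identity \eqref{eq:key}. The proof includes the passage from ex ante to pointwise optimality, which \cite{munif} states without proof.

2) We derive interval quantization and the impossibility of full revelation, for $\xi>1$, by taking one conditional expectation of the resulting inequality. The prior density need not be positive, and we obtain an explicit gap between levels.

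\textbf{Notation.} Vectors and matrices are in bold. ``Almost surely'' (a.s.), ``almost every,'' and ``null'' refer to the prior. Countable sets may be finite.

\section{The Public-Broadcast Game}
\label{sec:model}

We recall the stage game of \cite{munif}. The agents $\mathcal V=\{1,\dots,N\}$ are linked by a nonnegative row-stochastic matrix $\bm W=[w_{ij}]$ with zero diagonal. Agent $i$ hears its \emph{sources} $\NS{i}=\{j:w_{ij}>0\}$ and is heard by its \emph{audience} $\NA{i}=\{k:w_{ki}>0\}$. Only agent $i$ knows its opinion $x_i\in[-1,1]$.

\begin{standassumption}
\label{asm}
No audience is empty. The opinions $x_1,\dots,x_N$ are independent and have a common even density $\phi$. In particular, $\E[x_i]=0$.
\end{standassumption}

\subsection{Protocol and Costs}

The message space is $\mathcal M=[-1,1]$, and all policies are pure and Borel measurable. In each of the following phases, the agents move simultaneously.

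\textbf{1) Encoding:} Agent $i$ broadcasts $m_i=\sigma_i(x_i)\in\mathcal M$.

\textbf{2) Decoding:} Its listeners form the common estimate $\mu_i(m_i)$, where $\mu_i:\mathcal M\to[-1,1]$. We write $s_i\coloneqq\mu_i\circ\sigma_i$.

\textbf{3) Updating:} Agent $i$ adopts the new opinion $z_i=\zeta_i(x_i,\bm m_{\NS{i}})\in[-1,1]$.

With inertia $\alpha_i\in[0,1)$ and persuasion drive $\beta_i\ge0$, agent $i$ pays
\begin{align}
c_i={}&\alpha_i(z_i-x_i)^2+(1-\alpha_i)\Big(z_i-\sum_{j\in\NS{i}}w_{ij}x_j\Big)^2\nonumber\\
&+\beta_i\sum_{k\in\NA{i}}(z_k-x_i)^2.\label{eq:cost}
\end{align}

\subsection{Equilibrium Concept}

\begin{definition}[Perfect Bayesian equilibrium {\cite[Def.~1]{munif}}]
\label{def:pbe}
A profile $(\bm\sigma,\bm\mu,\bm\zeta)$ is a \emph{PBE} if each agent $i$ satisfies the following.

\noindent\textbf{(P1) Optimal updating:} At every $(x_i,\bm m_{\NS{i}})$, the value of $\zeta_i$ minimizes the expectation of $c_i$ when each source opinion $x_j$ is believed to have mean $\mu_j(m_j)$.

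\noindent\textbf{(P2) Bayes consistency:} $s_i(x_i)=\E[x_i\mid\sigma_i(x_i)]$ a.s.

\noindent\textbf{(P3) Optimal encoding:} With all other policies fixed, $\sigma_i$ minimizes the ex ante cost $J_i\coloneqq\E[c_i]$.
\end{definition}

In (P1), Munif \emph{et al.}\ evaluate the cost at $x_j=\mu_j(m_j)$. The proof below applies to this belief and to every other belief with the same means.

\section{Exact Decoupling by a Difference of Squares}
\label{sec:decoupling}

This section introduces the one expression that we need and proves the decoupling theorem.

\subsection{The Cost of a Deviation}

\begin{definition}[Exaggeration factor {\cite[Def.~2]{munif}}]
Let $\tw_{ki}\coloneqq(1-\alpha_k)w_{ki}$, and set
\begin{equation}
\label{eq:xi}
S_i\coloneqq\sum_{k\in\NA{i}}\tw_{ki}^{\,2},\qquad
\xi_i\coloneqq\frac1{S_i}\sum_{k\in\NA{i}}\tw_{ki}.
\end{equation}
\end{definition}

Since $0<\tw_{ki}\le1$ on the nonempty set $\NA{i}$, we have $S_i>0$ and $\xi_i\ge1$.

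Consider a scalar sender with opinion $x$ and target $\xi x$. If it induces the estimate $y'$ in place of $y$, its loss changes by
\begin{align}
\Delta_\xi(x;y,y')&\coloneqq(y'-\xi x)^2-(y-\xi x)^2\nonumber\\
&=(y'-y)(y'+y-2\xi x).\label{eq:delta}
\end{align}
We show that a persuasive sender in the network faces the same expected change, up to a positive constant.

\subsection{Network-to-Scalar Reduction}

\begin{theorem}[Exact decoupling {\cite[Thm.~2]{munif}}]
\label{thm:main}
Under Assumption~\ref{asm}, a pure profile $(\bm\sigma,\bm\mu,\bm\zeta)$ is a PBE if and only if each agent $i$ satisfies the following.

\noindent\textbf{(C1) Updating:} At every $(x_i,\bm m_{\NS{i}})$, the policy $\zeta_i$ selects the unique minimizer in (P1), which is
\begin{equation}
\label{eq:update}
z_i^*=\alpha_ix_i+\sum_{j\in\NS{i}}\tw_{ij}\,\mu_j(m_j).
\end{equation}

\noindent\textbf{(C2) Decoding:} $s_i(x_i)=\E[x_i\mid\sigma_i(x_i)]$ a.s.

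\noindent\textbf{(C3) Encoding:} If $\beta_i>0$, then for almost every $x_i$,
\[
(s_i(x_i)-\xi_ix_i)^2\le(\mu_i(m)-\xi_ix_i)^2\quad\text{for all }m\in\mathcal M.
\]
If $\beta_i=0$, then $m_i$ has no effect on $c_i$, so every encoder is weakly dominant.
\end{theorem}

\begin{proof}
\emph{Receivers.} The part of \eqref{eq:cost} that depends on $z_i$ is $z_i^2-2z_i(\alpha_ix_i+\sum_j\tw_{ij}x_j)$. Its expectation in (P1) is $z_i^2-2z_iz_i^*$. The unique minimizer is $z_i^*$, which is feasible as a convex combination of points of $[-1,1]$. Thus (P1) is (C1), and (P2) is (C2). We assume these two conditions for all agents, fix $i$, and show that (P3) is (C3).

\smallskip
\emph{Senders.} As $w_{ii}=0$, the message $m_i$ affects only the last term of \eqref{eq:cost}, whatever the other policies are. This settles the case $\beta_i=0$, so let $\beta_i>0$. Write $x=x_i$ and $y=s_i(x)$. Let $\sigma'$ be any other encoder, put $y'=\mu_i(\sigma'(x))$, and mark its outcomes with primes.

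By \eqref{eq:update}, the update $z_k$ of a listener $k$ equals $\tw_{ki}y$ plus a linear combination of $x_k$ and the $s_j(x_j)$ with $j\ne i$. These variables are unaffected by the deviation and independent of $x$. They have mean zero, since (C2) gives $\E[s_j(x_j)]=\E[x_j]=0$. Hence
\[
z_k'-z_k=\tw_{ki}(y'-y),\qquad \E[z_k'+z_k\mid x]=\tw_{ki}(y'+y).
\]
The first quantity is a function of $x$. Conditioning on $x$ and using \eqref{eq:xi} therefore gives
\begin{align}
J_i'-J_i&=\beta_i\sum_{k\in\NA{i}}\E\big[(z_k'-z_k)(z_k'+z_k-2x)\big]\nonumber\\
&=\beta_i\sum_{k\in\NA{i}}\E\big[(y'-y)\big(\tw_{ki}^{\,2}(y'+y)-2\tw_{ki}x\big)\big]\nonumber\\
&=\beta_iS_i\,\E\big[\Delta_{\xi_i}(x;y,y')\big].\label{eq:key}
\end{align}

Under (C3), the last integrand is a.s.\ nonnegative, so (P3) holds. Conversely, assume (P3) and fix $m\in\mathcal M$. Let $\sigma'$ send $m$ on the Borel set where $\Delta_{\xi_i}(x;y,\mu_i(m))<0$, and agree with $\sigma_i$ elsewhere. By \eqref{eq:key}, this set is null. Apply this to countably many messages whose estimates are dense in $\mu_i(\mathcal M)$. Since $\Delta_{\xi_i}$ is continuous, (C3) follows.
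\end{proof}

Theorem~\ref{thm:main} thus depends only on first moments. The terms that are quadratic in the other agents' variables cancel in the difference, and the linear terms have mean zero.

\begin{remark}[Assumptions used]
The prior enters only through independence and $\E[x_j]=0$. The same proof therefore covers independent opinions with different mean-zero distributions on $[-1,1]$, which may be asymmetric or have atoms.
\end{remark}

\begin{remark}[Comparison with the original proof]
Both proofs are elementary, and both rest on independence and iterated expectations. Our receiver step is the computation of \cite[Prop.~1]{munif}. The saving is on the sender's side, where \eqref{eq:key} replaces Theorem~1, Proposition~2, and Corollary~1 of \cite{munif}. It removes the quantities $H_{ki}$, $h_{ki}$, $B_i$, and $\delta_i$ used there, together with the completion of the square. The converse after \eqref{eq:key} supplies a step that the original proof also needs. We do not recover the formula for the bias $\delta_i$, which \cite{munif} also applies to naive receivers and which plays no part in the statement of Theorem~\ref{thm:main}.
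\end{remark}

\section{Quantization by a Second Averaging}
\label{sec:quantization}

We now consider one persuasive sender and drop its index. The expression \eqref{eq:delta} is affine in $x$, so it can be averaged again, this time over the opinions that induce the same estimate.

\begin{definition}[Scalar game {\cite[Def.~3]{munif}}]
Let $\xi>1$, and let $x$ have a density $\phi$ on $[-1,1]$. A pair of Borel policies $(\sigma,\mu)$ is an \emph{equilibrium of $\Gamma(\xi,\phi)$} if the estimate $y=\mu(\sigma(x))$ a.s.\ satisfies $y=\E[x\mid\sigma(x)]$ and
\begin{equation}
\label{eq:ic}
\Delta_\xi(x;y,v)\ge0\quad\text{for all }v\in\mu(\mathcal M).
\end{equation}
\end{definition}

These are conditions (C2) and (C3). The next theorem contains \cite[Thm.~3]{munif}, which assumes $\phi>0$. As there, a quantizer may have countably many bins.

\begin{theorem}[Quantization with separated levels]
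\label{thm:quant}
Let $\xi>1$, and let $\phi$ be any density on $[-1,1]$, not necessarily even or positive. For every equilibrium of $\Gamma(\xi,\phi)$, there is a countable set $\mathcal R$ with $y\in\mathcal R$ a.s.\ such that:

\noindent\textbf{i) Separation:} If $r,r'\in\mathcal R$ satisfy $rr'>0$ and $|r|<|r'|$, then $|r'|\ge(2\xi-1)|r|$.

\noindent\textbf{ii) No full revelation:} $y\ne x$ a.s.

\noindent\textbf{iii) Interval quantization:} There are disjoint nondegenerate intervals $\mathcal B_r$, $r\in\mathcal R$, of total probability one, such that $y=r=\E[x\mid x\in\mathcal B_r]$ a.s.\ on $\mathcal B_r$.
\end{theorem}

\begin{proof}
i) Since $y$ is a function of $\sigma(x)$, we have $\E[x\mid y]=y$. Conditioning \eqref{eq:ic} on $y$ thus replaces $x$ by $y$. For each $v\in\mu(\mathcal M)$, this gives
\begin{equation}
\label{eq:gap}
(v-y)\big(v-(2\xi-1)y\big)\ge0\quad\text{a.s.}
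\end{equation}
By continuity and a countable dense set of values $v$, one null set serves for all $v$. So $y$ lies a.s.\ in the set of those $r\in\mu(\mathcal M)$ for which no point of $\mu(\mathcal M)$ is strictly between $r$ and $(2\xi-1)r$. This set has the separation property, and it is therefore countable, because $2\xi-1>1$. Let $\mathcal R$ consist of its elements that $y$ takes with positive probability.

ii) Since $x$ has a density, $x\notin\mathcal R$ a.s., whereas $y\in\mathcal R$ a.s.

iii) Let $\mathcal B_r$ be the set of $t\in[-1,1]$ such that $\xi t$ is strictly closer to $r$ than to each other point of $\mathcal R$. These sets are disjoint. Each is the intersection of $[-1,1]$ with half-lines, hence an interval. Ties occur only at the countably many points $(r+r')/(2\xi)$, so \eqref{eq:ic} gives $x\in\mathcal B_y$ a.s. Thus the events $\{x\in\mathcal B_r\}$ and $\{y=r\}$ agree up to a null set. It follows that each $\mathcal B_r$ has positive probability, that these probabilities sum to one, and that $\E[x\mid x\in\mathcal B_r]=\E[x\mid y=r]=r$.
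\end{proof}

Inequality \eqref{eq:gap} makes three steps of \cite[App.~B]{munif} unnecessary: the deviation that excludes full revelation, the proof that the signaling map is monotone, and the proof that the singleton bins form a null set.

\begin{remark}[Constant versus proportional bias]
With a constant bias $b$, distinct levels are at least $2|b|$ apart \cite[Thm.~3.2]{saritas}. That result does not apply here, because the bias $(\xi-1)x$ varies and vanishes at the origin. Its counterpart \eqref{eq:gap} leaves a gap of at least $2(\xi-1)|r|$ on the outer side of a level $r\neq0$. Levels can therefore accumulate only at the neutral opinion.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

This paper derives the decoupling and quantization theorems of \cite{munif} from the cost of a single deviation. For independent mean-zero opinions, averaging this cost over the other agents reduces the network game to scalar games. For $\xi>1$ and a prior with a density, averaging it over the opinions that share an estimate separates the levels and yields an interval quantizer. Both results concern pure equilibria of the stage game. After one update, opinions are in general correlated and the first averaging is no longer available, so the fully dynamic game would require a different argument.

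\end{document}
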